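# Approximate Inference and Learning in Strongly Coupled Planar Dynamic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a dynamic Bayesian network from partial observations calls for posterior marginals that are too expensive to compute exactly. Boyen and Koller approximate them using factored messages and a short lookahead. Their error bound deteriorates exponentially with the number of variables, and later dimension-free bounds require weak coupling. We prove a dimension-free bound that assumes neither mixing nor weak coupling. It holds for every bounded-degree planar network observed through noisy per-variable sensors. It controls the error on the variables whose sensors have full rank, averaged over variables, time and data. If the sequence is long enough, and the model's log-likelihood deficit and the error of each approximation step are small *per variable*, then the computed beliefs are close to the true posteriors with the same fixed lookahead. In particular, when the transition tables are bounded below, the Boyen–Koller monitor and the block particle filter reach any prescribed average accuracy with a cluster size independent of the network size. We obtain the fully smoothed posteriors for networks of bounded treewidth, and for lattices of any dimension on average over the noise level. Finally, given the planar graph and the sensors but not the dynamics, an online learner attains the same accuracy in linear time per step.

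## 1 Introduction

Traffic, epidemics and physical media are described by many variables that interact locally and are seen only through noisy sensors. A *dynamic Bayesian network (DBN)* represents such a process with few parameters. Tracking the process, or fitting it by EM, requires posterior marginals of the hidden variables. Exact inference obtains these from messages whose size is exponential in the number $n$ of variables.

Boyen and Koller [3] proposed two approximations. The forward and backward messages are replaced by products over clusters of variables, and the backward pass starts only a few steps in the future. Both worked very well in their experiments. Their analysis bounds the error of the expected sufficient statistics by the projective error of one step, divided by a contraction rate of the transition matrix. That rate is exponentially small in $n$ already for independent copies of a persistent two-state chain. Their earlier bound for monitoring [2] involves the mixing rate of a cluster, which in general decays exponentially with cluster size. Neither bound shows that larger clusters give better answers.

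Rebeschini and van Handel [13] obtained error bounds independent of $n$ for a closely related algorithm, the block particle filter. Bounds of this kind now cover smoothing [9], factorial models [15] and ensemble Kalman filters [5]. They require weak interactions, and so exclude systems in which neighbors strongly determine one another. The obstacle is real: a large filter can fail to forget even when the hidden process mixes in a single step [14].

In this paper we remove the assumptions on mixing and coupling, and rely on the sensors instead. Cutting a network into clusters costs log-likelihood in proportion to the boundaries. We show that, in the plane, wrong beliefs about the sensed variables would cost log-likelihood in proportion to the volume. The data therefore correct the approximation, whether or not the dynamics forget it.

Our main result is Theorem 8. Let $\delta$ be the projective error of one step per variable, $\nu$ the model's log-likelihood deficit per reading, and $T$ the sequence length. On bounded-degree planar networks, with any fixed lookahead, the average error on variables with noisy full-rank sensors tends to zero with $\delta+\nu+1/T$. The convergence is uniform over all network sizes and all dynamics. The planar rate is very slow. The rate is polynomial for bounded treewidth, and also on lattices of any dimension after averaging over the noise level.

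The analysis gives the short window a second role besides saving time. Arbitrarily small step errors can ruin the beliefs when the lookahead is too long (Proposition 10). We end with an online learner that needs only the planar graph and the sensors, and whose guarantee does not depend on initialization (Theorem 11).

## 2 Preliminaries

The state at time $t=0,\dots,T$, where $T\ge2$, is $X_t=(X_{t,v})_{v\in V}$. Here $|V|=n$, and each variable has at most $m$ values. The law of $X_0$ is arbitrary. For $t\ge1$, $X_{t,v}$ is drawn from a table $\theta_v$ given its parents, which lie in slices $t-1$ and $t$ and form an acyclic graph. The tables are arbitrary and may be deterministic. A variable and its parents form a *family*. We assume that each family has at most $k$ members, and that each $v$ occurs in at most $k$ of the $n$ families.

A pair $i=(t,v)$ with $t\ge1$ is a *site*. Each site yields a *reading* $Y_i\sim O_v(\cdot\mid X_i)$, independently given $X$. All sensors are noisy: $O_v(y\mid x)\ge\sigma$ for a fixed $\sigma\in(0,1)$. A sensor is *informative* if, for a fixed $\gamma>0$,
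$$\Big\|\sum_x f(x)\,O_v(\cdot\mid x)\Big\|_1\ge\gamma\|f\|_1\qquad\text{for all real } f.$$
This is a quantitative form of full rank. Not all sensors need be informative. A variable with no sensor is given a constant reading.

A partition of $V$ into clusters *cuts* a family if the family has members in two different clusters.

**Definition 1** The network has *dimension at most $d$*, with constant $c$, if for every $r\ge1$ some partition into clusters of size at most $r$ cuts at most $cn\,r^{-1/d}$ families.

Consider the graph on $V$ that joins each variable to its parents. If it is planar, removing $O(n/\sqrt r)$ vertices leaves components of size at most $r$ [11]. Making the removed vertices singleton clusters shows that the dimension is at most 2. For bounded treewidth $O(n/r)$ vertices suffice, so the dimension is at most 1. Even a chain unrolls over time into a grid, on which exact message passing is expensive. Networks of bounded range on subsets of $\mathbb Z^d$ have dimension at most $d$, by a randomly shifted partition into cubes.

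Throughout, $C$ denotes constants that depend only on $m,k,\sigma,\gamma,c,d$. Expectations, entropies and mutual informations refer to the true process unless stated otherwise. We use standard facts about them [6] without comment.

Inference is carried out in a *model*. This is any finite Markov chain whose state $z$ includes a value of $X_t$, observed through the true sensors. We write $\mathcal T$ for its transition matrix, $a_1$ for its law at time 1, and $\mathcal O_t(z)$ for the likelihood of the readings $Y_t$. If $P$ and $Q$ are the laws of all the readings under the true process and the model, the *misfit* is
$$\nu=D_{\rm KL}[P\|Q]/(nT).$$
Up to an additive constant and a sign, this is the expected test log-likelihood per reading. The true tables with a uniform initial state have $\nu\le(\ln m)/T$.

For nonnegative vectors with the same support, the *projective distance* is
$$D_{\rm Proj}[f,g]=\max_{z,z'}\ln\frac{f(z)g(z')}{f(z')g(z)},$$
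where the maximum is over the support. It ignores scaling, obeys the triangle inequality, and does not increase under nonnegative linear maps. Probability vectors at distance $D$ have ratios between $e^{-D}$ and $e^{D}$, and $\ell_1$ distance at most $2D$. We write $\circ$ for the pointwise product.

## 3 Belief state approximation

As in [3], we describe an approximation only by the projective error that it adds in each step. We allow this error to grow linearly with $n$.

**Definition 2** A *$\delta$-scheme with lookahead $w$* computes the following.

1. Probability vectors $a_2,a_3,\dots$, where $a_{t+1}$ is a function of $Y_{\le t}$ that approximates $(a_t\circ\mathcal O_t)\mathcal T$.
2. For each $t\ge2$, with $e=\min(t+w,T)$, vectors $b_e=\mathbf 1,b_{e-1},\dots,b_t$, where $b_u$ is a function of $Y_{u+1:e}$ that approximates $\mathcal T(\mathcal O_{u+1}\circ b_{u+1})$.
3. An array $g_t$, a function of $G_t=(Y_{<t-1},Y_{t+1:e})$, that approximates $a_{t-1}(z)\mathcal T(z,z')b_t(z')$.

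"Approximates" means that the expected projective distance is at most $\delta n$. The scheme may use a random seed independent of $(X,Y)$. Its belief is
$$\tilde\psi_t(z,z')\propto g_t(z,z')\,\mathcal O_{t-1}(z)\,\mathcal O_t(z').$$

Let $\psi_t^w$ be the true law of $(X_{t-1},X_t)$ given $Y_{\le e}$, and $\psi_t^\infty$ its true law given all readings. Let $\|\cdot\|_{t,v}$ be the $\ell_1$ distance between marginals on those members of the family of $X_{t,v}$ that have informative sensors. Define
$$\mathrm{Err}_w=\frac1{n(T-1)}\sum_{t=2}^T\sum_{v}\mathbb E\|\tilde\psi_t-\psi_t^w\|_{t,v}^2,$$
and define $\mathrm{Err}_\infty$ in the same way from $\psi_t^\infty$. The *expected sufficient statistics (ESS)* are time averages of family marginals. When all sensors are informative, their mean $\ell_1$ error per family is therefore at most $\sqrt{\mathrm{Err}}$.

There is also a one-slice version, for monitoring. It has $w=0$ and $G_t=Y_{<t}$, the vector $g_t$ approximates $a_t$, and the belief is proportional to $g_t\circ\mathcal O_t$. Its error $\mathrm{Err}_{\rm mon}$ is measured against the law of $X_t$ given $Y_{\le t}$, on single variables with informative sensors. We write $\Omega_t$ for the sites of slices $t-1$ and $t$, or of slice $t$ alone when monitoring. The proofs for $\mathrm{Err}_w$ apply to both versions.

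We first check that factoring the messages is an approximation of this kind.

**Lemma 1** *Let the model be a DBN with the given structure and all table entries at least $\lambda>0$. Fix a partition that cuts $\partial$ families. Let $\pi(x,x')=\mu(x)\mathcal T(x,x')f(x')$, where $\mu$ and $f$ are nonzero, nonnegative products over the clusters. Then the product of the cluster marginals of $\pi$ is within projective distance $(k+1)\partial\ln(1/\lambda)$ of $\pi$.*

**Proof.** Deleting the tables of the cut families from $\pi$ leaves a product $\pi^0$ over the clusters, at distance at most $\partial\ln(1/\lambda)$. Suppose $\partial_U$ cut families meet the cluster $U$. The other cut tables do not involve $U$, so they contribute only a constant to its marginal. Hence the $U$-marginals of $\pi$ and $\pi^0$ are within $\partial_U\ln(1/\lambda)$. Distances add over product factors, and $\sum_U\partial_U\le k\partial$. ∎

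Summing out $x$ or $x'$ preserves this bound. The Boyen–Koller forward pass sets $a_t=\tilde\alpha_{t-1}\mathcal T$ and takes $\tilde\alpha_t$ to be the product of the cluster marginals of $a_t\circ\mathcal O_t$. Their backward pass projects in the same way. With step 3 done exactly, these messages form a $\delta$-scheme with
$$\delta=(k+1)(\partial/n)\ln(1/\lambda).\tag{1}$$
Our two-slice belief differs from theirs in one respect: it uses $a_{t-1}\circ\mathcal O_{t-1}$ before that vector is projected. For monitoring there is no difference, because projection preserves single-variable marginals.

Without contraction, the messages may drift very far from the exact ones. Nevertheless, they continue to predict the readings well. Let $p_t$ be the true law of $Y_{\Omega_t}$ given $G_t$. Let $q_t$ be the law obtained by drawing a state from the normalized $g_t$ and applying the sensors. Put $K_t=\mathbb E\,D_{\rm KL}[p_t\|q_t]$.

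**Lemma 2** $\sum_{t\ge2}K_t\le4(w+1)(\delta+\nu)\,nT$.

**Proof.** Let $r_u=\sum_z a_u(z)\mathcal O_u(z)$ and $R_u=\mathbb E\ln[P(Y_u\mid Y_{<u})/r_u]$. Then $R_u$ is an expected relative entropy, so $R_u\ge0$. Let $Z_{u,e}$ be the probability of $Y_{u:e}$ under the model started from $a_u$ at time $u$. The quantity $|\ln Z_{u,e}-\ln r_u-\ln Z_{u+1,e}|$ is at most the projective error made in forming $a_{u+1}$. Therefore
$$\mathbb E\Big|\ln Z_{u,e}-\sum_{j=u}^e\ln r_j\Big|\le(e-u)\,\delta n.\tag{2}$$
Taking $u=1$ and $e=T$ gives $\sum_uR_u\le(\delta+\nu)nT$. This settles the monitoring version, in which $K_t\le R_t+\delta n$.

Now take $u=t-1$ and $e=\min(t+w,T)$. As a function of $Y_{t-1:e}$, $Z_{t-1,e}$ is a probability distribution. By (2), the expected relative entropy from $P(Y_{t-1:e}\mid Y_{<t-1})$ to it is at most $\sum_{j=t-1}^eR_j+(w+1)\delta n$. By the chain rule, the same bound holds after conditioning both laws on $Y_{t+1:e}$.

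The conditioned true law is $p_t$. The conditioned $Z_{t-1,e}$ is defined like $q_t$, with $g_t$ replaced by $a_{t-1}(z)\mathcal T(z,z')\beta(z')$, where $\beta$ is the exact backward message from time $e$. This array is within expected projective distance $(w+1)\delta n$ of $g_t$. Thus
$$K_t\le\sum_{j=t-1}^eR_j+2(w+1)\delta n.$$
Each $R_j$ occurs for at most $w+2$ values of $t$, and the lemma follows. ∎

A relative entropy of order $\delta n$ is still large, so it does not directly control any single posterior. The next lemma extracts local information from it. For a law $q$ on readings, write $q_i(y)=q(y_i\mid y_{-i})$. For a partition of the sites into blocks, let $B(i)$ be the block containing $i$.

**Lemma 3** *Let $q(y)=\sum_z\mu(z)\prod_{i\in\Omega}O_i(y_i\mid z)$, where $\mu$ is a probability vector and $O_i\ge\sigma$. Partition $\Omega$ into blocks of size at most $s$. For each $i$, let $u_i(y)$ be any conditional distribution of $y_i$ given $y_{B(i)\setminus i}$. Then, for every law $p$,*
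$$\sum_i\mathbb E_p\ln\frac{u_i(Y)}{q_i(Y)}\le\frac1\sigma\sqrt{\frac{s\,|\Omega|\,D_{\rm KL}[p\|q]}2}.$$

**Proof.** Consider
$$S(z,y)=\sum_i\Big(\frac{u_i(y)}{O_i(y_i\mid z)}-1\Big).$$
Under the joint law defining $q$, and given $z$, each term has mean zero, as one sees by summing over $y_i$ first. The block sums are independent, and the sum over a block $B$ lies in an interval of length $|B|/\sigma$. Hoeffding's lemma gives
$$\ln\mathbb E_qe^{\xi S}\le\frac{\xi^2s|\Omega|}{8\sigma^2}\qquad(\xi>0).$$
By Bayes' rule, $\mathbb E_q[1/O_i(y_i\mid z)\mid y]=1/q_i(y)$. Hence $\bar S(y)=\mathbb E_q[S\mid y]$ equals $\sum_i(u_i/q_i-1)$. By Jensen's inequality, $\bar S$ obeys the same exponential bound as $S$. The variational inequality for relative entropy now gives
$$\xi\,\mathbb E_p\bar S\le D_{\rm KL}[p\|q]+\frac{\xi^2s|\Omega|}{8\sigma^2}.$$
Optimize over $\xi$ and use $\ln x\le x-1$. ∎

So a model with nearly optimal likelihood fills in a missing reading nearly as well as any local rule. Nothing is assumed about the correlations in $\mu$, which is why the lemma applies to approximate messages. Informative sensors then take us from readings to states.

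**Lemma 4** *Let two priors on $X_\Omega$, observed through the same sensors, give laws $p$ and $q$ on $Y_\Omega$. Let $F$ be a set of at most $k$ sites with informative sensors. Under $p$, the mean squared $\ell_1$ distance between the two posteriors of $X_F$ is at most $C\sum_{i\in F}\mathbb E_p\ln(p_i/q_i)$.*

**Proof.** Let $\Delta_i(y)=\|p(\cdot\mid y_{-i})-q(\cdot\mid y_{-i})\|_1$ and $M=\sum_{i\in F}\max_{y_F}\Delta_i(y)$. All single-site conditional probabilities are at least $\sigma$, so changing $y_i$ changes $\ln(p/q)$ by at most $\Delta_i/\sigma$. Hence $p(\cdot\mid y_{-F})$ and $q(\cdot\mid y_{-F})$ are within projective distance $M/\sigma$, and within $\ell_1$ distance $2M/\sigma$.

These laws are the images, under the sensors of $F$, of the two posteriors of $X_F$ given $y_{-F}$. Applying informativeness one coordinate at a time shows that those posteriors are within $2M/(\sigma\gamma^k)$. Conditioning on $y_F$, whose likelihood lies in $[\sigma^k,1]$, multiplies this distance by at most $2\sigma^{-k}$.

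Finally, every $y_F$ has conditional probability at least $\sigma^k$. With Pinsker's inequality, this gives
$$\mathbb E_pM^2\le k\sigma^{-k}\sum_{i\in F}\mathbb E_p\Delta_i^2\le2k\sigma^{-k}\sum_{i\in F}\mathbb E_p\ln(p_i/q_i).\qquad∎$$

To combine these lemmas, choose any partition of $V$ into clusters of size at most $r$. It serves only in the analysis, and need not be related to the scheme. It divides each $\Omega_t$ into blocks of at most $2r$ sites. Let $G_t^+=G_t$ when bounding $\mathrm{Err}_w$ or $\mathrm{Err}_{\rm mon}$. When bounding $\mathrm{Err}_\infty$, let $G_t^+$ be all readings outside $\Omega_t$. Define
$$\Lambda=\operatorname*{avg}_{t\ge2,\ i\in\Omega_t}\Big[H(Y_i\mid G_t,Y_{B(i)\setminus i})-H(Y_i\mid G_t^+,Y_{\Omega_t\setminus i})\Big].$$

**Lemma 5** *In each of the three cases, $\mathrm{Err}\le C\big(\Lambda+\sqrt{r(w+1)(\delta+\nu)}\big)$.*

**Proof.** Condition on $G_t$ and the seed. Apply Lemma 3 to $p_t$ and $q_t$, taking for $u_i$ the true law of $Y_i$ given $G_t$ and $Y_{B(i)\setminus i}$. Averaging, with Jensen's inequality and Lemma 2, gives
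$$\operatorname{avg}\mathbb E[-\ln q_{t,i}]\le\operatorname{avg}H(Y_i\mid G_t,Y_{B(i)\setminus i})+C\sqrt{r(w+1)(\delta+\nu)}.$$
Let $p_t^+$ be the true law of $Y_{\Omega_t}$ given $G_t^+$. Then
$$\mathbb E\ln(p^+_{t,i}/q_{t,i})=\mathbb E[-\ln q_{t,i}]-H(Y_i\mid G_t^+,Y_{\Omega_t\setminus i}).$$
Condition on $G_t^+$ and the seed, and apply Lemma 4 to each family. The two posteriors in that lemma are the target and $\tilde\psi_t$. Each site of $\Omega_t$ lies in at most $k$ families. ∎

The term $\Lambda$ depends only on the true process. We bound it by revealing the state on the boundaries of the blocks and measuring what this adds. The argument is an entropy form of the one introduced by Imry and Ma [10] and Aizenman and Wehr [1].

Let $\Omega$ be a set of sites, and let $G$ be a finite random variable such that, given $(X,G)$, the readings $Y_\Omega$ are independent with their sensor laws. We allow $\Omega$ to be shifted in time by a random amount that is part of $G$. A function $\tau$ of $X$ *screens* a partition $\Pi$ of $\Omega$ if the readings of different blocks are independent given $(G,\tau)$. Put
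$$\overline H(\Pi)=\operatorname*{avg}_iH(Y_i\mid G,Y_{B(i)\setminus i}),\qquad\underline H(\tau)=\operatorname*{avg}_iH(Y_i\mid G,\tau,Y_{\Omega\setminus i}),$$
$$\iota(\Pi,\tau)=\frac1{|\Omega|}\sum_{B\in\Pi}I(Y_B;\tau\mid G).$$
Let $Y^h$ be obtained by replacing each reading in $\Omega$, independently with probability $h$, by a uniform symbol. Put
$$\Phi(h)=\operatorname*{avg}_iI(Y_i^h;\tau\mid G,Y^h_{B(i)\setminus i}).$$

**Lemma 6** *We have $\int_0^1\Phi(h)\,dh\le\iota(\Pi,\tau)$. Suppose further that $\tau$ screens $\Pi$, that $\tau'$ screens a refinement $\Pi'$, and that $\tau'$ determines $\tau$. Let the blocks of $\Pi$ and $\Pi'$ have at most $s$ and $s'$ sites. Then, for $0<h\le1$,*
$$\overline H(\Pi)-\underline H(\tau)\le\frac{\iota(\Pi,\tau)}h+C\sqrt{e^{h^2s'/\sigma}-1}+Ce^{h^2s/(2\sigma)}\sqrt{\underline H(\tau)-\underline H(\tau')}.$$

**Proof.** For $i\in B$, the chain rule gives
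$$I(Y_B^h;\tau\mid G)=I(Y^h_{B\setminus i};\tau\mid G)+I(Y_i^h;\tau\mid G,Y^h_{B\setminus i}).$$
Replace $Y_i^h$ once more, with probability $\xi$. This raises the noise level of site $i$ by $\xi(1-h)\le\xi$. It multiplies the last term by at most $1-\xi$, as one sees by revealing whether the replacement occurred. Adding up the partial derivatives over $i\in B$,
$$-\frac d{dh}I(Y_B^h;\tau\mid G)\ge\sum_{i\in B}I(Y_i^h;\tau\mid G,Y^h_{B\setminus i}).$$
Summing over blocks and integrating proves the first claim.

Choose $h'\le h$ with $\Phi(h')\le\iota/h$, and write $\hat Y=Y^{h'}$. Define
$$\ell_i(y)=-\ln P(Y_i=y_i\mid G,\tau,Y_{\Omega\setminus i}=y_{\Omega\setminus i}),$$
and define $\ell_i'$ likewise from $\tau'$. Both lie in $[0,\ln(1/\sigma)]$. By screening, they depend on $y$ only through the block of $i$ in $\Pi$ and in $\Pi'$ respectively.

Degrading the conditioning readings cannot lower an entropy, and neither can mixing with the uniform law. So
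$$H(\hat Y_i\mid G,\hat Y_{B(i)\setminus i})\ge H(Y_i\mid G,Y_{B(i)\setminus i}).$$
Also $H(\hat Y_i\mid G,\tau,\hat Y_{B(i)\setminus i})\le\mathbb E\ell_i(\hat Y)$, because entropy is at most cross-entropy. Therefore
$$\overline H(\Pi)\le\iota/h+\operatorname*{avg}_i\mathbb E\ell_i(\hat Y).\tag{3}$$

Given $(X,G)$, for any set $B$ of sites, the density of the law of $\hat Y_B$ with respect to that of $Y_B$ has second moment at most $(1+h^2/\sigma)^{|B|}\le e^{h^2|B|/\sigma}$. Two applications of Cauchy–Schwarz give
$$\mathbb E\ell_i'(\hat Y)\le\mathbb E\ell_i'(Y)+\ln(1/\sigma)\sqrt{e^{h^2s'/\sigma}-1},$$
$$\mathbb E(\ell_i-\ell_i')(\hat Y)\le e^{h^2s/(2\sigma)}\sqrt{\mathbb E(\ell_i-\ell_i')^2(Y)}.$$
The conditional probabilities are at least $\sigma$, and $\tau'$ determines $\tau$. Pinsker's inequality therefore yields
$$\mathbb E(\ell_i-\ell_i')^2(Y)\le2\sigma^{-2}\,\mathbb E(\ell_i-\ell_i')(Y).$$
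Substitute these bounds into (3). Then use concavity of the square root and $\operatorname{avg}_i\mathbb E\ell_i'(Y)=\underline H(\tau')\le\underline H(\tau)$. ∎

In two dimensions $\iota$ is of order $s^{-1/2}$, and a single scale gives only a constant bound. We get past this by finding a scale at which $\underline H$ barely changes.

**Lemma 7** *Let $A\ge1$ and $0<\varepsilon\le1$, and put*
$$R=\lceil4A^2/\varepsilon^4\rceil,\qquad J=\lceil\varepsilon^{-2}e^{A^2/(\sigma\varepsilon^2)}\rceil.$$
*For $0\le j\le J$, let $\tau_j$ screen a partition $\Pi_j$ with blocks of at most $s_j$ sites, and let $\iota(\Pi_j,\tau_j)\le A/\sqrt{s_j}$. Suppose that $\Pi_{j-1}$ refines $\Pi_j$, that $\tau_{j-1}$ determines $\tau_j$, and that $s_j\ge Rs_{j-1}$. Then $\overline H(\Pi_j)-\underline H(\tau_j)\le C\varepsilon$ for some $j$.*

**Proof.** The numbers $\underline H(\tau_j)$ are nondecreasing and lie in $[0,\ln(1/\sigma)]$. So some $j\ge1$ has $\underline H(\tau_j)-\underline H(\tau_{j-1})\le\ln(1/\sigma)/J$. Apply Lemma 6 to levels $j$ and $j-1$, with $h=A/(\varepsilon\sqrt{s_j})\le1$. Then $\iota/h\le\varepsilon$, $h^2s_{j-1}\le\varepsilon^2$ and $h^2s_j=A^2/\varepsilon^2$. Each of the three terms is at most $C\varepsilon$. ∎

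We can now prove the main result.

**Theorem 8** *Consider any network and sensors as in Section 2, any model with misfit $\nu$, and any $\delta$-scheme with lookahead $w$. Let $\eta\ge\delta+\nu+1/T$ and $0<\varepsilon\le1$.*

*(a) If the dimension is at most 2, then $\mathrm{Err}_w\le\varepsilon$ whenever*
$$\eta\le\exp\big(-\exp(C(w+1)^2/\varepsilon^2)\big).$$

*(b) If the dimension is at most 1, then*
$$\mathrm{Err}_w\le C\sqrt{w+1}\;\eta^{1/6}.$$
*Moreover, with $w_0=\exp(\exp(C/\varepsilon^2))$, we have $\mathrm{Err}_\infty\le\varepsilon$ whenever $w\ge w_0$ and $(w+1)\eta\le1/w_0$.*

*(c) Let the dimension be at most $d$. For $\rho\in[0,\frac12]$, replace each sensor by $O_v^\rho=(1-\rho)O_v+\rho\cdot\mathrm{uniform}$. For each $\rho$, run a scheme for these sensors with the same $w$ and $\eta$. Measuring errors on the variables whose original sensors are informative,*
$$\int_0^{1/2}\mathrm{Err}_\infty(\rho)\,d\rho\le C\Big(\frac1{w+1}+\big((w+1)\eta\big)^{1/(d+2)}\Big).$$

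*The bounds on $\mathrm{Err}_w$, with $w=0$, also hold for $\mathrm{Err}_{\rm mon}$.*

**Proof.** Take a partition of $V$ that cuts $\partial$ families. Let $W$ be the set of variables in cut families, so that $|W|\le k\partial$. We construct two kinds of screen.

*Spatial screens.* Let $\tau$ consist of $X_0$ and the whole history of $W$, and let $\tau_U$ be its part in the cluster $U$. The cut tables are functions of $\tau$, and every other table involves a single cluster. Given $\tau$, the histories of different clusters are therefore independent, and the law of the history of $U$ depends only on $\tau_U$.

Choose $t$ uniformly from $\{2,\dots,T\}$, and take $\Omega=\Omega_t$ and $G=(t,G_t)$. Then $\tau$ screens the induced partition $\Pi$. For the lag-$w$ target, $\Lambda\le\overline H(\Pi)-\underline H(\tau)$. If $B$ is the block of $U$, and a superscript $U$ denotes restriction to $U$, then
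$$I(Y_B;\tau\mid G_t)\le I(Y_B;\tau_U\mid G_t^U)\le I(Y^U_{t-1:e};\tau_U\mid Y^U_{<t-1}).$$
The first inequality holds because $H(Y_B\mid G_t,\tau)=H(Y_B\mid G_t^U,\tau_U)$. By the chain rule, the right side sums over $t$ to at most $(w+2)H(\tau_U)$. Since $\sum_UH(\tau_U)\le(n+T|W|)\ln m$, we obtain
$$\iota\le C(w+1)\,(\partial/n+1/T).\tag{4}$$

*Space-time screens.* Now let $\Omega$ be the set of all sites, with $G$ constant. Divide time into intervals $((j-1)L,jL]$, and take as blocks the products of a cluster and an interval. Let $\tau$ consist of the history of $W$ and the slices $X_0,X_L,X_{2L},\dots$. By the same factorization, $\tau$ screens these blocks. The law of a block depends only on the part of $\tau$ inside it and on its cluster's state just before it. Counting these variables gives
$$\iota\le C\,(\partial/n+1/L+1/T).\tag{5}$$
If $L\le w+1$, the space-time block of a site $i\in\Omega_t$ ends by time $t+w$. All its other readings are then conditioned on in the first entropy defining $\Lambda$. Each site belongs to at most two sets $\Omega_t$. So, for the fully smoothed target,
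$$\Lambda\le2\big(\overline H(\Pi)-\underline H(\tau)\big).\tag{6}$$

*Nested partitions.* Given integers $R\ge4$ and $J$, put $r_j=R^j$. At level $j$, use the common refinement of the partitions of Definition 1 for the sizes $r_j,\dots,r_J$. For $d\le2$, it cuts at most $2cn\,r_j^{-1/d}$ families. These partitions are nested, and their sets $W$ shrink as $j$ grows.

*Part (a).* Use spatial screens for the nested partitions, with $s_j=2r_j$. If $T\ge r_J$, then (4) gives $\iota\le A/\sqrt{s_j}$ with $A=C(w+1)$. This $A$ does not depend on $R$ or $J$, so we may choose them as in Lemma 7. Then
$$r_J\le\exp(\exp(C(w+1)^2/\varepsilon^2)).$$
Lemmas 7 and 5 give $\mathrm{Err}_w\le C\varepsilon+C\sqrt{r_J(w+1)\eta}$. The assumed bound on $\eta$, with a large enough constant, ensures that $T\ge r_J$ and that the last term is at most $C\varepsilon$. Rescale $\varepsilon$.

*Part (b).* Errors never exceed 4, so for the first claim we may assume $\sqrt{w+1}\,\eta^{1/6}\le1$. Take one spatial screen, with cluster size $r=\eta^{-2/3}\le T$. By (4), $\iota\le C(w+1)/r$. Apply Lemma 6 with $\Pi'=\Pi$, $\tau'=\tau$ and $h=\sqrt{w+1}\,r^{-3/4}$. Since $h^2r\le1$, we get $\Lambda\le C\sqrt{w+1}\,r^{-1/4}$. Lemma 5 gives the claim.

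For the second claim, use space-time screens for the nested partitions, with $L=r_j$ and $s_j=r_j^2$. If $T\ge r_J$, then (5) gives $\iota\le C/\sqrt{s_j}$. If also $w\ge r_J$, then Lemma 7, (6) and Lemma 5 give $\mathrm{Err}_\infty\le C\varepsilon+C\sqrt{r_J(w+1)\eta}$. Any $w_0\ge r_J/\varepsilon^2$ now suffices, after rescaling $\varepsilon$.

*Part (c).* The sensors $O_v^\rho$ still have entries at least $\sigma$. They also remain informative, with constant $\gamma/3$. Indeed, $|\sum_xf(x)|\le\|fO_v^\rho\|_1$, and hence $(1-\rho)\|fO_v\|_1\le(1+\rho)\|fO_v^\rho\|_1$.

Use one space-time screen, with cluster size $r$ and $L=w+1$. For the sensors $O^\rho$, the gap $\overline H-\underline H$ is exactly $\Phi(\rho)$. The first claim of Lemma 6, with (5), (6) and Lemma 5, bounds the integral by
$$C\Big(r^{-1/d}+\frac1{w+1}+\frac1T+\sqrt{r(w+1)\eta}\Big).$$
We may assume $(w+1)\eta\le1$. Take $r=((w+1)\eta)^{-d/(d+2)}$. ∎

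The theorem also covers sampling. At each step, the block particle filter [13] draws $N$ independent particles from $a_t=\tilde\alpha_{t-1}\mathcal T$. It forms their empirical law $\hat a_t^U$ on each cluster $U$, and sets $\tilde\alpha_t\propto(\prod_U\hat a_t^U)\circ\mathcal O_t$. For fixed $N$, its cost per step is linear in $n$.

**Corollary 9** *Let the network have dimension at most 2 and true table entries at least $\lambda>0$. For every $\varepsilon>0$ there are $r$, $N$ and $T_0$, depending only on $\varepsilon$, $\lambda$ and the constants of Section 2, with the following property. Run the Boyen–Koller monitor, or the block particle filter with $N$ particles, using the true tables, a uniform initial belief, and the size-$r$ partition of Definition 1. Then for all $n$ and all $T\ge T_0$, the average squared $\ell_1$ error of its marginals, measured as in $\mathrm{Err}_{\rm mon}$, is at most $\varepsilon$.*

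**Proof.** We have $\nu\le(\ln m)/T$ and $\partial/n\le c/\sqrt r$. For the monitor, combine (1) with Theorem 8(a).

For the particle filter, fix $\zeta\in(0,\frac12]$. Call $U$ *good* at time $t$ if $|\hat a_t^U/a_t^U-1|\le\zeta$ everywhere, where $a_t^U$ is the $U$-marginal of $a_t$. All entries of $a_t^U$ are at least $\lambda^r$. By Chebyshev's inequality and a union bound, $U$ is bad with probability at most $\zeta$ once $N\ge(m/\lambda)^r\zeta^{-3}$.

In the formula for $a_{t+1}$, replace the factors $\hat a_t^U$ by $a_t^U$ one at a time. A good cluster costs projective distance at most $3\zeta$. A bad one costs at most $2k|U|\ln(1/\lambda)$, because its variables enter at most $k|U|$ tables. Then replace $\prod_Ua_t^U$ by $a_t$, using Lemma 1. So the vectors $a_t$, with $g_t=\prod_Ua_t^U$, form a monitoring scheme with
$$\delta\le C(r^{-1/2}+\zeta)(1+\ln(1/\lambda)).$$
On good clusters, $\tilde\alpha_t$ is within $\ell_1$ distance $6\zeta$ of this scheme's belief. Its mean squared error is therefore at most $2\,\mathrm{Err}_{\rm mon}+C\zeta$. Choose $r$, $\zeta$ and $T_0$ by Theorem 8(a), and then choose $N$. ∎

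Here $\lambda$ may be arbitrarily small, so the coupling may be arbitrarily strong.

## 4 Online learning

Theorem 8 requires the step error to be small relative to the lookahead. One might expect that looking further ahead could only help. In fact the restriction is necessary, because the two passes can drift toward incompatible histories.

**Proposition 10** *Let $0<\delta\le1$ and $w\ge\lceil2/\delta\rceil$, where an untruncated backward pass is allowed. There are a binary tree network, with $m=k=3$ and $\sigma=\gamma=\frac13$, and a $\delta$-scheme for the true model, such that $\mathrm{Err}_w\ge1$ and $\mathrm{Err}_\infty\ge1$ for all large $T$.*

**Proof.** Take a complete binary tree with $n$ nodes and depth $D\ge1$. The root has no sensor. It starts out waiting, fires with probability $\frac12$ at each step until it has fired once, and is then quiet forever. Every other node is binary and fires one step after its parent. Its sensor errs with probability $\frac13$. A history is determined by the time $s>D$ at which the leaves fire, and has probability $2^{D-s}$.

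The state at time $u$ determines whether $s\le u$. When forming $a_u$, multiply the states with $s\le u$ by $e^{-\delta n}$ and renormalize. When forming $b_u$, multiply the other states by $e^{-\delta n}$. Form $g_t$ exactly. This is a $\delta$-scheme, and $\tilde\psi_t$ weights the history $s$ in proportion to
$$2^{-s}\,\mathcal L(s)\,\exp\big(-\delta n\,[(t-s)_++\min\{(s-t)_+,\,e-t\}]\big).$$
Here $\mathcal L(s)\in[2^{-n},2^n]$ is the likelihood ratio of $Y_{\le e}$ against the history in which nothing fires.

Put $j_0=\lceil2/\delta\rceil$ and let $t\le T-j_0$. The histories with $|s-t|\ge j_0$ have total weight $O(2^{j_0}4^ne^{-2n})$ relative to $s=t$, which tends to zero with $n$. Suppose the true firing ended before time $t-j_0-D$. Then for $|s-t|<j_0$, $\ln\mathcal L(s)$ is a sum of $n-1$ independent bounded terms whose common law does not depend on $s$. So $\ln(\mathcal L(s)/\mathcal L(t))=o(n)$ in probability, and the remaining histories with $s\ne t$ are negligible too.

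Take $n$ large, and then $T$ large. For most $t$, with high probability, $\tilde\psi_t$ is nearly certain that the leaves fire at time $t$. The true posterior probability of this event has mean $2^{D-t}$. The leaves are more than half of the variables, and each has squared error close to 4. ∎

The errors in this example are chosen adversarially, so it does not show that cluster projection fails with a full backward pass. It does show that no bound depending only on the step error per variable can cover that case.

We now turn to learning. Theorem 8 does not ask that the model have the right parameters, or even the right hidden structure. Beyond having the true sensors, it only has to predict well. This can be achieved online, one cluster at a time.

**Theorem 11** *Let the network have dimension at most 2, and fix $\varepsilon>0$ and $w$. There are $T_0$ and $C_0$, depending only on $\varepsilon$, $w$ and the constants of Section 2, and an online algorithm with the following properties. It is given the structure, the partitions of Definition 1 and the sensors, but not the tables. It uses at most $C_0n$ arithmetic operations per slice, and reports beliefs with delay $w$. For every choice of tables and initial law, and every $T\ge T_0$, it has $\mathrm{Err}_w\le\varepsilon$. In dimension at most 1, a suitable $w$ depending only on $\varepsilon$ and those constants gives $\mathrm{Err}_\infty\le\varepsilon$.*

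**Proof.** Choose the partition of Definition 1 with cluster size $r$, cutting $\partial$ families, and an integer $M\ge2m$. Define a model as follows.

- The initial state is uniform.
- A variable whose own family is cut is drawn uniformly at every step.
- Each row of every other table is drawn once, independently and uniformly, from the distributions whose entries are positive multiples of $1/M$. These tables are part of the hidden state.

The clusters are independent in this model. Exact inference with lookahead $w$, which is a $0$-scheme, therefore costs $C_0n$ operations per slice, with $C_0$ depending only on $r,M,w,m,k$.

Every true row $\theta$ has a grid row $\theta'\ge(1-m/M)\theta$. To find one, start from the integers $\lfloor(M-m)\theta(x)\rfloor+1$ and increase them until they sum to $M$. Each assignment of grid rows has prior probability at least $M^{-m^kn}$. Hence the model gives every state history, and so every sequence of readings, at least
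$$M^{-m^kn}\;m^{-n-\partial T}\;(1-m/M)^{nT}$$
times its true probability. It follows that
$$\nu\le C\big(r^{-1/2}+1/M+(\ln M)/T\big).$$
Choose $r$ and $M$, and then $T_0$, to meet the conditions of Theorem 8(a) or (b). ∎

The sequence length $T_0$ does not grow with the network, and the tables need not be positive or identifiable. When all sensors are informative, the ESS also yield accurate parameters. Let $\tilde S_v(u,x)$ be the time average of the belief that the parents of $v$ equal $u$ and that $v$ equals $x$. Put $\tilde S_v(u)=\sum_x\tilde S_v(u,x)$. The M-step returns $\hat\theta_v(x\mid u)=\tilde S_v(u,x)/\tilde S_v(u)$, with rows of zero weight chosen arbitrarily.

**Proposition 12** *If all sensors are informative, every scheme satisfies*
$$\frac1n\sum_v\mathbb E\sum_u\tilde S_v(u)\,\big\|\hat\theta_v(\cdot\mid u)-\theta_v(\cdot\mid u)\big\|_1\le2\sqrt{\mathrm{Err}_w}+C\sqrt{\frac{w+1}T}.$$

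**Proof.** The inner sum is the $\ell_1$ norm of $\tilde S_v(u,x)-\theta_v(x\mid u)\tilde S_v(u)$. This is a linear function of $\tilde S_v$ with operator norm at most 2. Replacing $\tilde\psi_t$ by $\psi_t^w$ therefore changes the left side by at most $2\sqrt{\mathrm{Err}_w}$.

After this replacement, each entry is the time average of $Z_t=\mathbb E[\xi_t\mid Y_{\le t+w}]$, where
$$\xi_t=\mathbf 1\{\text{parents of }X_{t,v}=u\}\,\big(\mathbf 1\{X_{t,v}=x\}-\theta_v(x\mid u)\big).$$
We have $|Z_t|\le1$ and $\mathbb E[Z_t\mid Y_{<t}]=0$. Terms more than $w$ apart are thus orthogonal, and the average has second moment at most $(2w+1)/(T-1)$. ∎

Under the conditions of Theorem 8(a), then, one approximate EM step from any well-fitting model lands near the true tables, in this weighted average sense.

## 5 Conclusion and extensions

We have shown that factored message passing with a fixed lookahead is accurate on large planar networks at any coupling strength, provided that the model fits and the variables of interest have informative sensors. The required cluster size and sequence length do not depend on the number of variables or on any mixing rate.

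The closest results are those of Rebeschini and van Handel [13] and their successors [9, 15]. Within the weakly coupled regime they say more than we do. They bound errors at individual sites and times, need no informative sensors, and give exponential decay with distance. Theorem 8 covers all coupling strengths, at the price of averaging and slower rates. El Alaoui and Montanari [8] proved that exact posterior marginals in a static model on amenable graphs are local for almost every level of side information. The integral inequality in Lemma 6, and its use in part (c), follow their approach. Our results concern the output of recursively approximated messages, and parts (a) and (b) hold at every noise level.

Several other ideas in the proofs have earlier sources. Lemmas 6 and 7 adapt the Imry–Ma argument [1, 10], and the search over scales follows its quantitative versions [4, 7]. Replacing mixing by a chain rule for information is the method of Sharan et al. [16] for prediction. Entropy arguments for filter stability under direct observations appear in [14]. Inverting the sensors on leave-one-out predictions comes from universal denoising [18]. Likelihood has been linked to estimation error for the filtering of stationary sources [12], and through an integral over noise levels [17]. Lemma 3 supplies such a link at one noise level, for an arbitrary prior on a finite system.

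The results have clear limits. The planar cluster size is doubly exponential in $1/\varepsilon^2$, and the running time is exponential in the cluster size, so the theorem does not explain the success of very small clusters. We assume that the sensors are known, and we prove nothing about early EM iterations, in which the model fits poorly. We also make no claim about variables without informative sensors. None is possible under the hypotheses of Theorem 8, since a model can be wrong about an isolated, unobserved variable at no cost in likelihood.

The most natural open question is whether cluster projection, unlike the scheme of Proposition 10, remains accurate with an untruncated backward pass.
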